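\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\de}{\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathscr P}
\newcommand{\rmC}{\mathrm C}
\newcommand{\bY}{\mathbf Y}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
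\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}
\title{Observability of Spatially Inhomogeneous Evolutionary Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the evolutionary games of Ambrosio, Fornasier, Morandotti, and Savar\'e, the state of a population is a probability measure on pairs of a position and a mixed strategy. We ask whether this state is determined by the spatial density of the players.

We prove that, for a generic payoff, the density in one arbitrarily small space-time window determines the whole solution, provided that some player in the window randomizes between different velocities. The strategies form an arbitrary compact metric space, and no regularity is required of the measures. For time-dependent payoffs there is no further assumption. For autonomous payoffs we assume that the population has compact support and that all strategies advance in a common direction; without the latter condition the statement can fail on an open set of payoffs.

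We also construct a single, arbitrarily small, external incentive which works for all smooth games. Once it is added, the density determines locally both the distribution of the randomizing players and the payoff differences that drive them, even if the payoff is unknown.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Hidden strategies}

A mixed strategy is never seen directly. One sees the actions drawn from it and, in a large anonymous population, only their frequencies. A population in which everybody tosses a fair coin produces the same statistics as one in which half of the players always choose heads and the others always choose tails. In a static theory little is lost by identifying the two. If each player revises a mixed strategy by selection, they behave very differently: the first population responds to incentives, while the second is frozen. The distribution of mixed strategies therefore leaves a trace in the evolution of aggregate quantities, and one may ask how much of it can be read from that trace.

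\subsection{Spatially inhomogeneous replicator dynamics}

This question takes a precise form in the model of Ambrosio, Fornasier, Morandotti, and Savar\'e \cite{AFMS}. Let $U$ be a compact metric space of pure strategies, and write $\la g,\sigma\ra\coloneqq\int_Ug\,\de\sigma$. A player is a point $y=(x,\sigma)$ of $C\coloneqq\R^d\times\PP(U)$, and a population is a measure $\Sigma_t\in\PP(C)$. The strategy $u$ prescribes the velocity $e(x,u)$, and earns
\[
J*\Sigma_t(x,u)\coloneqq\int_C\int_UJ(x,u,x',u')\,\de\sigma'(u')\,\de\Sigma_t(x',\sigma').
\]
Each player follows
\begin{equation}\label{char}
\dot x=a(x,\sigma)\coloneqq\la e(x,\cdot),\sigma\ra,\qquad
\dot\sigma=\big(J*\Sigma_t(x,\cdot)-\la J*\Sigma_t(x,\cdot),\sigma\ra\big)\sigma .
\end{equation}
If $b_{\Sigma_t}$ denotes the right-hand side of \eqref{char}, the population solves the master equation
\begin{equation}\label{master}
\partial_t\Sigma_t+\operatorname{div}(b_{\Sigma_t}\Sigma_t)=0\qquad\text{in }[0,T]\times C,
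\end{equation}
whose well-posedness is established in \cite{AFMS}. Two projections of $\Sigma_t$ are accessible to a spectator:
\[
\rho_t\coloneqq\int_C\delta_x\,\de\Sigma_t(x,\sigma)\in\PP(\R^d),\qquad
m_t\coloneqq\int_C\delta_x\otimes\sigma\,\de\Sigma_t(x,\sigma)\in\PP(\R^d\times U).
\]
We call $\rho_t$ the \emph{density}, although it need not be absolutely continuous. We call $m_t$ the \emph{snapshot}: it records where the players are and which actions they draw. Neither of them allows one to follow an individual in time.

\subsection{What the density reveals}

The density lives on a space-time of dimension $d+1$, whereas $\Sigma_t$ lives on a space which is in general infinite dimensional. One might thus expect that many populations share the same density, and that a smaller state would suffice to predict it.

We show that generically the opposite is true. Call a player \emph{undecided} if
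\[
V(x,\sigma)\coloneqq\int_U|e(x,u)-a(x,\sigma)|^2\,\de\sigma(u)>0;
\]
for $e(x,u)=u$ this just means that $\sigma$ is not a Dirac mass. Suppose that $\omega\cdot e>0$ for some $\omega\in\R^d$, as in one-way traffic. Then, for a generic payoff, \emph{the density in any open set of space-time visited by an undecided player determines a compactly supported solution of \eqref{master} everywhere and at all times} (Theorem~\ref{thm:main}). In particular, the master equation has no exact reduction on these populations: any statistic of $\Sigma_0$ which predicts the density for a short time is injective.

The same holds for arbitrary $e$ and without compact support if the payoff may depend on time. For autonomous payoffs and arbitrary $e$ there are robust counterexamples, and Theorem~\ref{thm:standing} locates the ambiguity: while the edge of the crowd moves, two populations with the same snapshots can differ only over a set of positions which stands still. Finally, Theorem~\ref{thm:universal} deals with unknown payoffs, including translation invariant and short-range ones, by means of a universal external incentive.

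\subsection{Formal derivation of a hierarchy of identities}

The following heuristic computation explains the mechanism. Let $d=1$ and $a>0$, and suppose that $J$ is a smooth payoff plus a ripple $\eps\cos(Nx)g(u)$. Denote by $R_g$ the derivative along the replicator field $(g-\la g,\sigma\ra)\sigma$. Along a trajectory, for $F=F(t,x,\sigma)$ compactly supported in time,
\[
\int\sin(Nx_t)\,F\,\de t=\frac1N\int\cos(Nx_t)\,\frac{\de}{\de t}\frac Fa\,\de t\approx\frac{\eps}{2N}\int R_g\Big(\frac Fa\Big)\de t,
\]
because only the ripple resonates with the cosine. A generic payoff contains ripples of every profile at arbitrarily high frequencies. Hence, if two populations have the same local averages of $\Phi(\sigma)$, they should have the same local averages of $R_g(\Phi/a)$. The density provides the starting point $\Phi=1$.

There are two difficulties. First, it is tempting to read the higher moments of $\sigma$ from higher harmonics, of size $\eps^n$, but these can be masked by oscillations of order $\eps$ transmitted by the other players. We use the first harmonic only, pass to the limit, and iterate exact identities. Second, because of the factor $1/a$, the iterates do not span the polynomials: already for two strategies, the degree in $1/a$ rises by two at each step. We remove this factor by using the moving edge of the crowd as a clock, which every player feels through the interaction.

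\subsection{Comparison with observability theory and payoff inference}

To our knowledge, the determination of $\Sigma_t$ from $\rho_t$ has not been studied. The closest results are the following.
\begin{itemize}
\item Bonafini, Fornasier, and Schmitzer \cite{BFS} infer the payoff of an entropic variant of \eqref{char} from observed positions and velocities. They point out that mixed strategies are hardly observable, and pass to a fast-reaction limit in which these are functions of the positions. Here the strategies remain independent unknowns, and no velocities are observed.
\item The generic observability theorems of Aeyels \cite{Aeyels} and Takens \cite{Takens} concern finite dimensional systems with a generic output, and their extension in \cite{Robinson} concerns invariant sets of finite dimension. The version for measures in \cite{BOMY} uses the joint law of delayed observations. Our output is fixed, only one-time marginals are seen, and the perturbed coefficient acts only on the hidden variable.
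\item The recovery of a law from the one-time marginals of an output is called ensemble observability by Zeng, Waldherr, Ebenbauer, and Allg\"ower \cite{ZWEA}, who treat non-interacting, finite dimensional linear systems by tomography and by moments. Chen \cite{Chen} treats certain analytic, finite dimensional nonlinear ensembles, with freely chosen inputs. Wang and Jacobs \cite{WJ} infer parameters of a Liouville equation from marginals, the initial law being known. We consider a single run of a nonlinear mean-field equation, in infinite dimensions, observed locally.
\end{itemize}
Several ideas in the proofs have precedents. Closing the outputs under Lie derivatives is classical \cite{HK}, and Theorem~\ref{thm:universal} is in the spirit of Sussmann's universal inputs \cite{Sussmann}. The separation of a rough term from a smoother background recalls the deterministic Norris and Doob--Meyer lemmas of \cite{HP,FS}. Moments of a mixing law are recovered from derivatives of logit shares in \cite{FKRB}. The entropy argument of Appendix~\ref{app} follows Mandache \cite{Mandache}.

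\section{Measure theoretic preliminaries}

\subsection{Payoffs, solutions, and supports}\label{sec:sol}

For an integer $k\ge1$, let $\cG^k$ be the space of payoffs $J(t,x,u,x',u')$ which, as maps from $\R^{1+2d}$ to $\Lip(U\times U)$, have bounded and uniformly continuous derivatives of orders $0,\dots,k$. It is a Banach space, with norm $\|\cdot\|_k$. The Fr\'echet space $\cG^\infty\coloneqq\bigcap_k\cG^k$ is dense in it, by mollification. The same holds for the closed subspaces $\cJ^k\subset\cG^k$ of autonomous payoffs. Throughout, $T>0$ is fixed and $e=e(x,u)$ is \emph{smooth}, meaning that its components belong to $\cJ^\infty$.

We use the following facts from \cite[Theorems 3.2 and 5.3]{AFMS}. Endow $C$ with the distance $|x-x'|+\|\sigma-\sigma'\|_{\rm BL}$, where the bounded Lipschitz norm metrizes weak convergence in $\PP(U)$. If $e$ and $J$ are Lipschitz, each $\bar\Sigma\in\PP_1(C)$ is the initial datum of exactly one weak solution $\Sigma\in\rmC([0,T];\PP_1(C))$ of \eqref{master}. This solution is transported by the flow of \eqref{char}. The trajectories of the flow, which we call the \emph{characteristics} of $\Sigma$, are of class $\rmC^1$, also when $\sigma$ is measured in total variation.

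Time-dependent payoffs are covered by adding a coordinate which moves with unit speed. Reversing time changes the signs of $e$ and $J$. Hence a solution is determined by its value at any one time, and the transition maps $\bY_\Sigma(t,s,\cdot)$, $s,t\in[0,T]$, are homeomorphisms of $C$, jointly continuous in all variables. They map $\supp\Sigma_s$ onto $\supp\Sigma_t$.

If $Z\subset C$ is closed and $Z_t\coloneqq\bY_\Sigma(t,s,Z)$, then $\{(t,y):y\in Z_t\}$ is closed. Since $\PP(U)$ is compact, the projection of $Z_t$ on $\R^d$ is closed, and
\begin{equation}\label{open}
\{(t,x): f(x,\sigma)>0\text{ whenever }(x,\sigma)\in Z_t\}\quad\text{is open for every }f\in\rmC(C).
\end{equation}

\subsection{Replicator derivatives and moments}

For a continuous function $P$ of $u$, possibly depending also on $(t,x)$, we set
\[
R_PF(t,x,\sigma)\coloneqq\frac{\de}{\de s}\Big|_{s=0}F\Big(t,x,\frac{\ee^{sP}\sigma}{\la\ee^{sP},\sigma\ra}\Big).
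\]
This is a derivation, and $R_P\la g,\sigma\ra=\la Pg,\sigma\ra-\la P,\sigma\ra\la g,\sigma\ra$.

Fix a countable set $\cD\subset\Lip(U)$ which contains $1$, is closed under products, and is dense in $\rmC(U)$. A \emph{monomial} of degree $n$ is a function $\Phi(\sigma)=\prod_{i=1}^n\la g_i,\sigma\ra$ with $g_i\in\cD$. If $\Omega\subset\R^d$ is open, the functions $\chi(x)\Phi(\sigma)$, with $\chi\in\rmC_c^\infty(\Omega)$ and $\Phi$ a monomial, determine finite signed measures on $\Omega\times\PP(U)$, by the Stone--Weierstrass theorem.

\begin{lemma}\label{lem:mon}
Let $\cN$ be a vector space of functions containing the monomials of degree one. Suppose that $R_g\Phi\in\cN$ whenever $g\in\cD$ and $\Phi\in\cN$ is a monomial. Then $\cN$ contains all monomials.
\end{lemma}
\begin{proof}
Argue by induction on the degree, using, for $\Phi=\prod_{i=1}^n\la g_i,\sigma\ra$,
\[
n\la g,\sigma\ra\Phi=\sum_{i=1}^n\la gg_i,\sigma\ra\prod_{j\ne i}\la g_j,\sigma\ra-R_g\Phi.\qedhere
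\]
\end{proof}

\begin{lemma}\label{lem:cum}
Let $\nu$ be a finite signed measure on $\Omega\times\PP(U)$ such that
\[
\int\chi(x)\,R_{g_n}\cdots R_{g_1}a\,\de\nu=0\qquad\text{for all }n\ge1,\ g_i\in\cD,\ \chi\in\rmC_c^\infty(\Omega).
\]
Then $|\nu|(\{V>0\})=0$.
\end{lemma}
\begin{proof}
The joint cumulants
\[
\kappa_\sigma(g_1,\dots,g_n)\coloneqq\partial_{s_1}\cdots\partial_{s_n}\big|_{s=0}\log\la\ee^{\sum_is_ig_i},\sigma\ra=R_{g_n}\cdots R_{g_2}\la g_1,\sigma\ra
\]
are symmetric multilinear forms on $\rmC(U)$, bounded uniformly in $\sigma$. Let $\xi=\xi(x,u)$ be a component of $e$. The assumption gives
\begin{equation}\label{cum}
\int\chi\,\kappa_\sigma(\xi,g_1,\dots,g_n)\,\de\nu=0,\qquad n\ge1.
\end{equation}
By approximation with sums of products, \eqref{cum} also holds for continuous $g_i=g_i(x,u)$.

Consider the homeomorphisms $\Theta_s(x,\sigma)\coloneqq(x,\ee^{s\xi}\sigma/\la\ee^{s\xi},\sigma\ra)$ and, for $n\ge1$, the function
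\[
s\mapsto\int\chi\,\kappa_\sigma(g_1,\dots,g_n)\,\de(\Theta_s)_\#\nu .
\]
Written as an integral against $\nu$, its integrand is $\chi$ times a polynomial in quotients $\la g\ee^{s\xi},\sigma\ra/\la\ee^{s\xi},\sigma\ra$. These are holomorphic and uniformly bounded in the strip $|\operatorname{Im}s|\,\|\xi\|_\infty<1$, so the function is analytic. Its derivatives of positive order at $0$ are the integrals of $\chi\,\kappa_\sigma(g_1,\dots,g_n,\xi,\dots,\xi)$, which vanish by \eqref{cum}. It is therefore constant.

By Lemma~\ref{lem:mon} the cumulants span all monomials. Thus $(\Theta_s)_\#\nu=\nu$, and hence $(\Theta_s)_\#|\nu|=|\nu|$. Differentiating $\int\la\xi,\sigma\ra\,\de(\Theta_s)_\#|\nu|$ at $s=0$ gives $\int\Var_\sigma(\xi)\,\de|\nu|=0$. We conclude by summing over the components of $e$.
\end{proof}

\section{Observability of the master equation}

\subsection{Main results}

We say that two solutions \emph{have the same density} in an open set $O\subset(0,T)\times\R^d$ if $\rho^1_t=\rho^2_t$ on $\{x:(t,x)\in O\}$ for every $t$. We say that $\Sigma$ \emph{has an undecided player} at $(t,x)$ if $V(x,\sigma)>0$ for some $(x,\sigma)\in\supp\Sigma_t$.

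\begin{definition}
A solution $\Sigma^1$ is \emph{determined by windows} if the following holds. Whenever a solution $\Sigma^2$ of the same game has the same density as $\Sigma^1$ in some neighbourhood of a point at which $\Sigma^1$ has an undecided player, then $\Sigma^1_t=\Sigma^2_t$ for all $t\in[0,T]$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $e$ be smooth and $1\le k\le\infty$.
\begin{itemize}
\item[(i)] Suppose that $\omega\cdot e(x,u)>0$ for some $\omega\in\R^d$ and all $(x,u)$. For all $J$ in a residual subset of $\cJ^k$, every solution with compactly supported initial datum is determined by windows.
\item[(ii)] For all $J$ in a residual subset of $\cG^k$, every solution is determined by windows.
\end{itemize}
If $k<\infty$, there is moreover a lacunary series $L\in\cJ^k$ (respectively $\cG^k$), independent of $e$, such that the conclusion holds for $J=J_*+\lambda L$, for every $\lambda>0$ and every $J_*\in\cJ^\infty$ (respectively $\cG^\infty$).
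\end{theorem}

The assumptions in (i) are relaxed in Corollary~\ref{cor:general}. In the next result the perturbation involves no interaction, and the two payoffs need not be equal.

\begin{theorem}\label{thm:universal}
Given $d$, $U$, and $1\le k<\infty$, there is a function $L=L(t,x,u)$ in $\cG^k$ with the following property. Let $e$ be smooth, $J^1,J^2\in\cG^\infty$, and $\lambda>0$. Let $\Sigma^i$ be a solution for the payoff $J^i+\lambda L$, $i=1,2$, and suppose that $\Sigma^1,\Sigma^2$ have the same density in an open set $O$. Then, for every $t$,
\begin{itemize}
\item[(i)] $\Sigma^1_t=\Sigma^2_t$ on $\{(x,\sigma):(t,x)\in O,\ V(x,\sigma)>0\}$;
\item[(ii)] at each point $(x,\sigma)$ of $\supp\Sigma^1_t$ in this set, $J^1*\Sigma^1_t(x,\cdot)-J^2*\Sigma^2_t(x,\cdot)$ is constant on $\supp\sigma$.
\end{itemize}
\end{theorem}

Statement (ii) identifies exactly the part of the payoff which enters \eqref{char} for that player. The two theorems are proved in Sections~\ref{sec:window} and~\ref{sec:unknown}. They are uniqueness results: Appendix~\ref{app} shows that for a continuum of strategies stability can be at best logarithmic, whatever the payoff.

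\subsection{The role of the assumptions}

In this subsection $U\subset\R^d$ and $e(x,u)=u$. Some genericity is needed, since for $J=0$ the motion of a player depends only on the mean of $\sigma$. The next two examples concern the other assumptions.

\begin{example}[Players at rest]\label{ex:rest}
Suppose that $U$ contains a segment $\{sv:|s|\le1\}$ with $v\ne0$. Let $J$ belong to the nonempty open subset of $\cJ^k$ defined by $\big\|J+|u|^2/|v|^2\big\|_\infty<1/50$. For $p\in[-\frac12,-\frac14]$ and $q\in[\frac18,1]$, the mixed strategy $\sigma_{p,q}\coloneqq(q\delta_{pv}-p\delta_{qv})/(q-p)$ has mean zero. The payoff difference
\[
\int_U\big(J(0,pv,0,u')-J(0,qv,0,u')\big)\,\de\sigma_{p,q}(u')
\]
is within $1/25$ of $q^2-p^2$. It is thus negative at $q=\frac18$ and positive at $q=1$, and vanishes at some $q(p)$. The Dirac masses at $(0,\sigma_{p,q(p)})$ are distinct stationary solutions, all undecided and all with density $\delta_0$.

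Consequently, if $U$ is convex and $0\notin\partial U$, the conclusion of Theorem~\ref{thm:main}(i) holds \emph{if and only if} $0\notin U$.
\end{example}

\begin{example}[Pure strategies]
Players with a pure strategy move on straight lines, whatever the payoff. Let $U\subset\R^2$ be the closed unit disc centred at a point $v$ with $|v|>1$. Distribute $x$ uniformly on the unit circle, and give the player at $x$ the strategy $v+x^\perp$ in one population and $v-x^\perp$ in the other. At time $t$ both densities are uniform on the circle with centre $tv$ and radius $\sqrt{1+t^2}$.
\end{example}

This second ambiguity disappears for finitely many strategies.

\begin{corollary}
Let $U\subset\R^d$ be finite, with $0\notin\conv U$. For all $J$ in a residual subset of $\cJ^k$ and every nonempty open interval $I\subset(0,T)$, the map $\Sigma_0\mapsto(\rho_t)_{t\in I}$ is injective on compactly supported initial data.
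\end{corollary}
\begin{proof}
The flow preserves $\supp\sigma$, so by Theorem~\ref{thm:main}(i) we need only compare two populations with pure strategies. Their initial difference is $\sum_u\nu_u\otimes\delta_{\delta_u}$, and $\sum_u\hat\nu_u(\eta)\ee^{-it\eta\cdot u}=0$ for $t\in I$ and $\eta\in\R^d$. For a dense set of $\eta$ the numbers $\eta\cdot u$ are distinct. Hence all $\nu_u$ vanish.
\end{proof}

\section{Oscillating payoffs}

\subsection{Observables}

We need a class of functions of a player and of the population which is stable under differentiation along the dynamics. An \emph{observable} is a finite sum of functions of $(t,x,\sigma,\Lambda)\in\R\times C\times\PP(C)$ of the form
\begin{equation}\label{obs}
\zeta(a(x,\sigma))\int_{C^p}\int_{U^{n(p+1)}}h(t,x,x_1,\dots,x_p,\mathbf u)\,
\de\big(\sigma^{\otimes n}\otimes\sigma_1^{\otimes n}\otimes\dots\otimes\sigma_p^{\otimes n}\big)(\mathbf u)\prod_{i=1}^p\de\Lambda(x_i,\sigma_i).
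\end{equation}
Here $\zeta\in\rmC^\infty(\R^d)$, and the kernel $h$ and all its derivatives in $(t,x,x_1,\dots,x_p)$ are bounded and continuous. Observables form an algebra of bounded functions. An observable is \emph{individual} if $p=0$ in all its terms. It is \emph{supported in} a closed set $A$ if its kernels vanish for $(t,x)\notin A$.

Let $\Sigma$ be a solution for $J\in\cG^1$, and $y_t$ a characteristic. Writing the integrals against $\Sigma_t$ as integrals against $\Sigma_0$ and differentiating, we get for every observable $G$
\begin{equation}\label{chain}
\frac{\de}{\de t}G(t,y_t,\Sigma_t)=(\cA G+\cB_JG)(t,y_t,\Sigma_t).
\end{equation}
The operator $\cA$ collects the derivatives in time and in the positions. With $(x_0,\sigma_0)=(x,\sigma)$, it produces the kernels $\partial_th$ and $e(x_i,u)\cdot\nabla_{x_i}h$, the new variable $u$ being integrated against $\sigma_i$. The operator $\cB_J$ collects the derivatives in the mixed strategies. For each variable $u$ integrated against $\sigma_i$, it produces the kernel
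\[
h\,\big(J(t,x_i,u,x',u')-J(t,x_i,\tilde u,x',u')\big),
\]
where the new variables $\tilde u$, $u'$, $(x',\sigma')$ are integrated against $\sigma_i$, $\sigma'$, $\Lambda$. The factor $\zeta(a)$ is treated by the chain rule, the components of $a$ being of the form \eqref{obs} with $\zeta=1$.

Thus $\cB_JG$ is linear in $J$ and involves no derivatives of $J$ or of the kernels of $G$. If $H\in\cG^\infty$, then $\cA G$ and $\cB_HG$ are observables, supported in $A$ if $G$ is. For an individual observable $F$,
\begin{equation}\label{indiv}
\cA F=\partial_tF+a\cdot\nabla_xF,\qquad\cB_JF=R_{J*\Lambda}F .
\end{equation}

\subsection{The resonance estimate}

A \emph{phase} is a linear form $\ell(t,x)=\omega_0t+\omega\cdot x$ with rational coefficients; it is \emph{spatial} if $\omega_0=0$. Fix $\theta\in\rmC^\infty(\R)$ with $\theta(s)=1/s$ for $s\ge1$. With a phase we associate the individual observables
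\[
w\coloneqq\omega_0+\omega\cdot a,\qquad S\coloneqq\theta(w),
\]
so that $\frac{\de}{\de t}\ell=w$ along characteristics. A characteristic $y_t=(x_t,\sigma_t)$ is \emph{transversal on} $A$ if $w(y_t)\ge1$ whenever $(t,x_t)\in A$.

\begin{lemma}\label{lem:res}
Fix a phase $\ell$, $K\in\cG^\infty$, an individual observable $F$ supported in a compact set $A\subset(0,T)\times\R^d$, and an integer $r\ge1$. There is a constant $\Gamma_r\ge1$, depending only on these data and on $e,T$, with the following property. Let $J\in\cG^1$, $H\in\cG^\infty$, $N\ge1$, $\eps\in(0,1]$ satisfy
\[
\delta\coloneqq\eps^{-1}\|J-H-\eps\cos(N\ell)K\|_\infty\le1 .
\]
Then, for every solution $\Sigma$ for the payoff $J$, along every characteristic transversal on $A$,
\begin{equation}\label{res}
\bigg|\int_0^T\Big(\frac{2N}\eps\sin(N\ell)\,F-R_{K*\Sigma_t}(SF)\Big)\de t\bigg|
\le\Gamma_r(1+\|H\|_r)^{r+1}\Big(\delta+\frac1N+\frac1{\eps N^r}\Big).
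\end{equation}
\end{lemma}
\begin{proof}
The implicit constants below depend only on the data allowed for $\Gamma_r$. Put $M\coloneqq1+\|H\|_r$ and $\cI_N(G)\coloneqq\int_0^T\ee^{iN\ell(t,x_t)}G(t,y_t,\Sigma_t)\,\de t$. If $G$ is an observable supported in $A$, transversality gives $G=wSG$ along the characteristic. Integrating by parts and using \eqref{chain},
\begin{equation}\label{ibp}
\cI_N(G)=\frac iN\,\cI_N\big((\cA+\cB_J)(SG)\big).
\end{equation}

Define $G_0\coloneqq F$ and $G_{j+1}\coloneqq(\cA+\cB_H)(SG_j)$. The number and the form of the terms of $G_j$ do not depend on $H$. Each kernel is a sum of products of a fixed kernel with at most $j$ factors, each of which is $H$ or a derivative of $H$ of order less than $j$. Since $\|J-H\|_\infty\lesssim\eps$, we obtain
\[
\|G_j\|_\infty\lesssim M^j,\qquad\|\cB_{J-H}(SG_j)\|_\infty\lesssim\eps M^j,\qquad 1\le j\le r+1.
\]
By \eqref{ibp}, $\cI_N(G_j)=\frac iN\cI_N(G_{j+1})+O(\eps M^j/N)$. Using this for $j=1,\dots,r$ yields
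\begin{equation}\label{background}
|\cI_N(G_1)|\lesssim M^{r+1}\big(\eps N^{-1}+N^{-r}\big).
\end{equation}

Since $SF$ is individual, \eqref{indiv} gives
\[
(\cA+\cB_J)(SF)=G_1+\eps\cos(N\ell)\,\cB_K(SF)+O(\eps\delta).
\]
We take the imaginary part of \eqref{ibp} with $G=F$, and use $2\cos^2s=1+\cos2s$:
\[
\frac{2N}\eps\int_0^T\sin(N\ell)F\,\de t=\int_0^T\cB_K(SF)\,\de t+\operatorname{Re}\cI_{2N}(\cB_K(SF))+\frac2\eps\operatorname{Re}\cI_N(G_1)+O(\delta).
\]
The second term on the right is $O(M/N)$, by \eqref{ibp} at frequency $2N$ and $\|J\|_\infty\lesssim M$. The third is estimated by \eqref{background}.
\end{proof}

\subsection{Generic and explicit payoffs}

\begin{definition}
Let $(\ell,K,F)$, with the set $A$, be as in Lemma~\ref{lem:res}. A payoff $J\in\cG^1$ \emph{resolves} $(\ell,K,F)$ if there are functions $\varphi_n\in\rmC_b^\infty(\R)$ such that
\begin{equation}\label{resolve}
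\int_0^T\big(\varphi_n(\ell)\,F-R_{K*\Sigma_t}(SF)\big)\,\de t\longrightarrow0,
\end{equation}
uniformly over all solutions $\Sigma$ for $J$ and all their characteristics transversal on $A$.
\end{definition}

\begin{proposition}\label{prop:baire}
Let $1\le k\le\infty$. The payoffs which resolve a given triple $(\ell,K,F)$ form a residual subset of $\cG^k$. If $\ell$ is spatial and $K$ is autonomous, the same is true in $\cJ^k$.
\end{proposition}
\begin{proof}
Let $\mathcal U_n$ be the set of $J$ for which the right-hand side of \eqref{res} is less than $1/n$ for some choice of $r,H,N,\eps$; this forces $\delta<1$. The set $\mathcal U_n$ is open, and by Lemma~\ref{lem:res} every $J\in\bigcap_n\mathcal U_n$ resolves the triple.

To prove density, take $H\in\cG^\infty$ and an integer $s\ge1$, and set $J_N\coloneqq H+N^{-s-1}\cos(N\ell)K$. Then $\|J_N-H\|_s=O(1/N)$. With $\eps=N^{-s-1}$ and $r=s+2$, the right-hand side of \eqref{res} equals $2\Gamma_r(1+\|H\|_r)^{r+1}/N$, so $J_N\in\mathcal U_n$ for large $N$. Finally, $J_N$ is autonomous if $\ell$ is spatial and $H,K$ are autonomous.
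\end{proof}

\begin{proposition}\label{prop:series}
Let $1\le k<\infty$, and let $(\ell_n,K_n)$ be a sequence of phases and elements of $\cG^\infty$ in which each pair that occurs does so infinitely often. If $N_n$ increases fast enough, then
\begin{equation}\label{series}
L\coloneqq\sum_{n\ge1}N_n^{-k-1/2}\cos(N_n\ell_n)\,K_n
\end{equation}
belongs to $\cG^k$ and has the following property. For all smooth $e$, all $J_*\in\cG^\infty$ and $\lambda>0$, the payoff $J_*+\lambda L$ resolves every triple $(\ell,K,F)$ with $(\ell,K)$ in the sequence. The functions $\varphi_n$ can be chosen depending only on $\ell,K,\lambda$.
\end{proposition}
\begin{proof}
Put $\eps_n\coloneqq N_n^{-k-1/2}$, and let $L_n$ be the partial sums, with $L_0=0$ and $N_0=1$. Choose $N_n\ge2N_{n-1}$ recursively, so large that
\[
\eps_n\|\cos(N_n\ell_n)K_n\|_k\le2^{-n}N_{n-1}^{-k-1},\qquad(1+\|L_{n-1}\|_{k+1})^{k+2}\le N_n^{1/4}.
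\]
The series converges in $\cG^k$, and $\|L-L_n\|_\infty\le N_n^{-k-1}=\eps_nN_n^{-1/2}$. For large $n$ with $(\ell_n,K_n)=(\ell,K)$, apply Lemma~\ref{lem:res} with
\[
r=k+1,\qquad H=J_*+\lambda L_{n-1},\qquad N=N_n,\qquad\eps=\lambda\eps_n.
\]
The last factor in \eqref{res} is $O(N_n^{-1/2})$, so the right-hand side is $O(N_n^{-1/4})$. Thus \eqref{resolve} holds along these indices, with $\varphi_n(s)=2N_n(\lambda\eps_n)^{-1}\sin(N_ns)$.
\end{proof}

\section{Uniqueness from a window}\label{sec:window}

Fix countable sets $\mathcal T\subset\rmC_c^\infty(0,T)$ and $\mathcal X\subset\rmC_c^\infty(\R^d)$ such that, for each open set, the elements supported in it are sequentially dense among its test functions. Let $\mathcal K$ be the set of products $\chi(x)g(u)\tilde\chi(x')\tilde g(u')$ with $\chi,\tilde\chi\in\mathcal X$ and $g,\tilde g\in\cD$. Given a phase $\ell$, a monomial $\Phi$, $\psi\in\mathcal T$, and $\chi\in\mathcal X$, define
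\begin{equation}\label{Fq}
F_0\coloneqq\psi(t)\chi(x)\Phi(\sigma),\qquad F_{q+1}\coloneqq\cA(SF_q).
\end{equation}
These are individual observables, supported in $A=\supp\psi\times\supp\chi$. They do not depend on the payoff.

We say that $J$ is \emph{revealing for} $\ell$ if it resolves all the countably many triples $(\ell,K,F_q)$ with $K\in\mathcal K$. By Proposition~\ref{prop:baire}, a generic $J\in\cG^k$ is revealing for all phases, and a generic $J\in\cJ^k$ is revealing for all spatial phases. So is $J_*+\lambda L$, if in \eqref{series} the pairs run through all phases (respectively, all spatial phases) and all $K\in\mathcal K$. It therefore suffices to prove Theorem~\ref{thm:main} for revealing payoffs.

\begin{remark}\label{rem:K}
Let $F$ be an individual observable, and let $\nu_t$ be a solution or a difference of solutions. For autonomous $K$, the expression $\int_0^T\!\int_CR_{K*\Sigma_t}(SF)\,\de\nu_t\,\de t$ is the integral of $K$ against a finite signed measure on $(\R^d\times U)^2$. The span of $\mathcal K$ is dense in the continuous functions vanishing at infinity. Hence an identity between such expressions which holds for $K\in\mathcal K$ holds for all bounded continuous autonomous $K$.
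\end{remark}

\subsection{From the density to the snapshots}

An undecided player responds to everybody else, and thereby reports on them.

\begin{proposition}\label{prop:snap}
Let $\Sigma^1,\Sigma^2$ be solutions for $J\in\cG^1$ with the same density near $(t_0,x_0)$. Suppose that $J$ is revealing for a phase $\ell=\omega_0t+\omega\cdot x$ such that
\begin{itemize}
\item[(a)] $w(x_0,\sigma)>1$ whenever $(x_0,\sigma)\in\supp\Sigma^1_{t_0}\cup\supp\Sigma^2_{t_0}$;
\item[(b)] $\Var_{\sigma_0}(\omega\cdot e(x_0,\cdot))>0$ for some $(x_0,\sigma_0)\in\supp\Sigma^1_{t_0}$.
\end{itemize}
Then $m^1_t=m^2_t$ on the whole of $\R^d\times U$, for all $t$ near $t_0$.
\end{proposition}
\begin{proof}
By \eqref{open} there is an open box $I\times\Omega\ni(t_0,x_0)$ in which the densities agree and on which all characteristics in the supports of the two solutions are transversal. Take $\psi\in\mathcal T$ and $\chi\in\mathcal X$ supported in $I$ and $\Omega$. The integrals $\iint\varphi_n(\ell)\psi\chi\,\de\Sigma^i_t\,\de t$ do not depend on $i$. By \eqref{resolve} and Remark~\ref{rem:K}, neither do the integrals
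\[
\iint\psi\chi\,R_{K*\Sigma^i_t}S\,\de\Sigma^i_t\,\de t,
\]
for any bounded continuous autonomous $K$.

Choose $K=\xi(x,u)\beta(x',u')$ with $\xi\coloneqq\omega\cdot e$. Then $K*\Sigma^i_t=\xi\int\beta\,\de m^i_t$, and $R_\xi S=-w^{-2}\Var_\sigma(\xi)$ where $w\ge1$. By the density of $\mathcal T,\mathcal X$ and continuity in time,
\[
\gamma^1(t)\int\beta\,\de m^1_t=\gamma^2(t)\int\beta\,\de m^2_t,\qquad\gamma^i(t)\coloneqq\int_C\chi\,\frac{\Var_\sigma(\xi)}{w^2}\,\de\Sigma^i_t,
\]
for all $t\in I$ and $\chi\in\rmC_c^\infty(\Omega)$. Taking $\beta=1$ gives $\gamma^1=\gamma^2$. If $\chi\ge0$ and $\chi(x_0)>0$, then $\gamma^1>0$ near $t_0$ by (b). Since $\beta$ is arbitrary, the claim follows.
\end{proof}

\subsection{From the snapshots to the state}

\begin{lemma}\label{lem:edge}
Let $Z_t=\bY_\Sigma(t,s,Z)$ with $Z\subset C$ closed and nonempty, and let $X_t$ be its projection on $\R^d$. If $X_t$ is not constant on an open interval $I$, there are $z\in\R^d$ and $t_1\in I$ such that
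\begin{itemize}
\item[(i)] $(x-z)\cdot a(x,\sigma)$ has the same nonzero value at all $(x,\sigma)\in Z_{t_1}$ which minimize $|x-z|$;
\item[(ii)] $t\mapsto\dist(z,X_t)$ is strictly monotone near $t_1$.
\end{itemize}
\end{lemma}
\begin{proof}
Take $z$ in one of the closed sets $X_t$ but not in another. The function $p(t)\coloneqq\dist(z,X_t)^2$ is Lipschitz, since speeds are bounded, and is not constant. Hence $p'(t_1)$ exists and is nonzero at some $t_1\in I$. If $p$ is differentiable at $t$ and the characteristic $(x_\tau,\sigma_\tau)\in Z_\tau$ attains the minimum at time $t$, then $\tau\mapsto|x_\tau-z|^2-p(\tau)$ is minimal at $t$, so that
\begin{equation}\label{touch}
p'(t)=2(x_t-z)\cdot a(x_t,\sigma_t).
\end{equation}
This proves (i). As $t\to t_1$, minimizers at time $t$ stay in a compact set and accumulate only at minimizers at time $t_1$. By \eqref{touch}, $p'$ has the sign of $p'(t_1)$ almost everywhere near $t_1$, which proves (ii).
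\end{proof}

Given two solutions, an open interval $I$, and an open set $\Omega\subset\R^d$, we write $\mu_t\coloneqq\Sigma^1_t-\Sigma^2_t$ and
\begin{equation}\label{null}
\cN(I,\Omega)\coloneqq\Big\{\Phi\in\rmC_b(C):\int_C\chi\Phi\,\de\mu_t=0\text{ for all }t\in I,\ \chi\in\rmC_c^\infty(\Omega)\Big\}.
\end{equation}
The next theorem makes no assumption on the directions of $e$.

\begin{theorem}\label{thm:standing}
Let $J\in\cJ^1$ be revealing for all spatial phases. Let $\Sigma^1,\Sigma^2$ be solutions with $m^1_t=m^2_t$ on an open interval $I$, and suppose that $t\mapsto\dist(z,\supp\rho^1_t)$ is strictly monotone on $I$ for some $z\in\R^d$. Let $X_t$ be the projection of $\supp\mu_t$ on $\R^d$. Then
\begin{equation}\label{counter}
0\in\conv\{a(x,\sigma):(x,\sigma)\in\supp\mu_t\}\qquad\text{for all }t\in I,\ x\in X_t,
\end{equation}
and $X_t$ does not depend on $t\in I$.
\end{theorem}
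\begin{proof}
The field $J*\Sigma^i_t$ depends only on $m^i_t$. Hence, on $I$, the measure $\mu_t$ and its support are transported by the flow of $\Sigma^1$.

Suppose that \eqref{counter} fails at $(t_*,x_*)$. The convex hull there is compact, so there is a spatial phase with $w(x_*,\sigma)>1$ whenever $(x_*,\sigma)\in\supp\mu_{t_*}$. By \eqref{open}, the characteristics through $\supp\mu_{t_*}$ are transversal on an open box $I'\times\Omega\ni(t_*,x_*)$, with $I'\subset I$. The space $\cN\coloneqq\cN(I',\Omega)$ contains the monomials of degree one, because $m^1_t=m^2_t$. We fix a monomial $\Phi\in\cN$ and $g\in\cD$, and prove in three steps that $R_g\Phi\in\cN$.

\emph{Step 1: a hierarchy of identities.} Let $F_q$ be as in \eqref{Fq}, with $\psi,\chi$ supported in $I',\Omega$. We claim that, for every $q\ge0$,
\begin{align}
\iint\varphi(\ell)\,F_q\,\de\mu_t\,\de t&=0\qquad\text{for all }\varphi\in\rmC_b^\infty(\R),\label{Bq}\\
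\iint R_{K*\Sigma^1_t}(SF_q)\,\de\mu_t\,\de t&=0\qquad\text{for all bounded continuous autonomous }K.\label{Rq}
\end{align}
For $q=0$, \eqref{Bq} holds because $\Phi\in\cN$. For each $q$, \eqref{Bq} implies \eqref{Rq}: integrate \eqref{resolve} over the characteristics against $\mu_{t_*}$, and use Remark~\ref{rem:K}. Finally, along transversal characteristics,
\[
\frac{\de}{\de t}\big(\varphi(\ell)SF_q\big)=\varphi'(\ell)F_q+\varphi(\ell)F_{q+1}+R_{(\varphi(\ell)J)*\Sigma^1_t}(SF_q).
\]
Integrate in time and against $\mu_{t_*}$. The left-hand side gives zero. So do the first and third terms on the right, by \eqref{Bq} and by \eqref{Rq} with the autonomous kernel $K=\varphi(\ell)J$. This is \eqref{Bq} for $q+1$.

\emph{Step 2: the edge of the crowd as a clock.} By \eqref{indiv},
\[
F_q=\psi^{(q)}\chi S^q\Phi+\sum_{j<q}\psi^{(j)}\Psi_j,
\]
where the individual observables $\Psi_j$ depend neither on $t$ nor on $\psi$. With $K=g(u)\beta(x')$, identity \eqref{Rq} becomes
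\begin{equation}\label{clock}
\sum_{j=0}^q\int_{I'}\psi^{(j)}\alpha\,r_j\,\de t=0,\qquad
\alpha(t)\coloneqq\int\beta\,\de\rho^1_t,\quad r_q(t)=\int_C\chi\,R_g(S^{q+1}\Phi)\,\de\mu_t .
\end{equation}
The functions $r_j$ are bounded, continuous, and independent of $\psi$ and $\beta$. By density, \eqref{clock} holds for all $\psi\in\rmC_c^\infty(I')$.

Suppose that $p(t)\coloneqq\dist(z,\supp\rho^1_t)$ is increasing; the other case is symmetric. Fix $t_1\in I'$ and take $\beta(x')\coloneqq(p(t_1)-|x'-z|)_+$. Then, within $I'$, we have $\alpha>0$ before $t_1$ and $\alpha=0$ after $t_1$. For small $h\in(0,1)$ let $\eta$ be smooth and nondecreasing, zero up to $t_1-h$ and positive afterwards. Choose $\psi\in\rmC_c^\infty(I')$ vanishing up to $t_1-h$, with $\psi^{(q)}=\eta$ up to $t_1$. For $j<q$ we have $0\le\psi^{(j)}\le h\eta$ on $[t_1-h,t_1]$, so \eqref{clock} gives
\[
\bigg|\int_{t_1-h}^{t_1}\eta\alpha\,r_q\,\de t\bigg|\le h\sum_{j<q}\|r_j\|_\infty\int_{t_1-h}^{t_1}\eta\alpha\,\de t .
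\]
Dividing by the last integral, which is positive, and letting $h\to0$, we find $r_q(t_1)=0$. Since $t_1$ is arbitrary and $\mathcal X$ is dense,
\begin{equation}\label{powers}
R_g(S^{q+1}\Phi)\in\cN\qquad\text{for every }q\ge0 .
\end{equation}

\emph{Step 3: removal of $S$.} The polynomial $1-(1-S)^n$ has no constant term, so $R_g\big((1-(1-S)^n)\Phi\big)\in\cN$ by \eqref{powers}. On $\{w\ge1\}$ we have $0\le1-S\le1-1/\|w\|_\infty<1$, so these functions converge uniformly there to $R_g\Phi$. This set carries $\mu_t$ over $\Omega$ for $t\in I'$. Hence $R_g\Phi\in\cN$.

By Lemma~\ref{lem:mon}, $\cN$ contains all monomials. Thus $\mu_{t_*}=0$ on $\Omega\times\PP(U)$, which contradicts $x_*\in X_{t_*}$ and proves \eqref{counter}. If $X_t$ were not constant, Lemma~\ref{lem:edge}(i) with $Z_t=\supp\mu_t$ would provide a point at which \eqref{counter} fails.
\end{proof}

\begin{corollary}\label{cor:general}
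Let $J\in\cJ^1$ be revealing for all spatial phases. Let two solutions have the same density near a point $(t_0,x_0)$ at which $\Sigma^1$ has an undecided player. Suppose that
\begin{itemize}
\item[(a)] $0\notin\conv\{a(x,\sigma):(x,\sigma)\in\supp\Sigma^1_{t_0}\cup\supp\Sigma^2_{t_0}\}$ for each $x\in\R^d$;
\item[(b)] $\supp\rho^1_t$ is not constant on any neighbourhood of $t_0$.
\end{itemize}
Then $\Sigma^1_t=\Sigma^2_t$ for all $t\in[0,T]$.
\end{corollary}
\begin{proof}
With $\omega_0=0$, the vectors $\omega$ satisfying condition (a) of Proposition~\ref{prop:snap} form a nonempty open set, and those violating its condition (b) lie in a proper subspace. Some rational $\omega$ thus satisfies both, and $m^1_t=m^2_t$ near $t_0$.

By (b) and Lemma~\ref{lem:edge}(ii), every neighbourhood of $t_0$ contains an interval to which Theorem~\ref{thm:standing} applies. Hence \eqref{counter} holds at some times $t_n\to t_0$. If $\mu_{t_0}\ne0$, a characteristic in its support gives points $x_n\in X_{t_n}$ converging to some $x$. By (a) and \eqref{open}, the velocities of all players near $(t_0,x)$ lie in an open half-space $\{v:\omega'\cdot v>0\}$. This contradicts \eqref{counter} at $(t_n,x_n)$ for large $n$. So $\Sigma^1_{t_0}=\Sigma^2_{t_0}$, and we conclude by forward and backward uniqueness.
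\end{proof}

Example~\ref{ex:rest} shows that (a) and (b) cannot both be omitted. We do not know whether (b) alone can be.

\subsection{Proof of Theorem \ref{thm:main}}

(i) The inequality $\omega\cdot e>0$ implies condition (a) of Corollary~\ref{cor:general} for any two solutions. If $\Sigma^1_0$ has compact support, the minimum of $\omega\cdot x$ over $\supp\rho^1_t$ is strictly increasing, which gives (b).

(ii) Let $J$ be revealing for all phases. At an undecided player some component $e_j$ has positive variance. Proposition~\ref{prop:snap} applies with $\ell=\omega_0t+x_j$ and $\omega_0>1+\|e\|_\infty$, and gives $m^1_t=m^2_t$ on an open interval $I$. Hence $\cN\coloneqq\cN(I,\R^d)$ contains the monomials of degree one.

Now take $\ell=t$, for which $S=1$ and all characteristics are transversal. If $\Phi\in\cN$ is a monomial and $\supp\psi\subset I$, then $\iint\varphi_n(t)\psi\chi\Phi\,\de\mu_t\,\de t=0$. By \eqref{resolve} and Remark~\ref{rem:K} with $K=g(u)$, we get $R_g\Phi\in\cN$. Lemma~\ref{lem:mon} gives $\mu_t=0$ on $I$, hence on $[0,T]$.\qed

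\section{Uniqueness for unknown payoffs}\label{sec:unknown}

We prove Theorem~\ref{thm:universal}. Let $L$ be the series \eqref{series} in which the pairs run through all phases $\ell$ and all kernels $K=g(u)$, $g\in\cD$. It is a function of $(t,x,u)$, and its construction involves only $d,U,k$. The statement is local, so we may assume that $O=I\times\Omega$.

\subsection{The strategies}

By assumption, $\cN\coloneqq\cN(I,\Omega)$ contains $1$. Let $\Phi\in\cN$ be an individual observable independent of time, let $\ell$ be a phase with $w\ge1$ on $C$, and let $F=\psi\chi\Phi$ with $\psi\in\rmC_c^\infty(I)$, $\chi\in\rmC_c^\infty(\Omega)$. By Proposition~\ref{prop:series}, both payoffs resolve $(\ell,g,F)$ \emph{with the same functions} $\varphi_n$. Since $\iint\varphi_n(\ell)F\,\de\mu_t\,\de t=0$ and $g*\Sigma^i_t=g$, we obtain
\begin{equation}\label{step}
R_g(S\Phi)\in\cN\qquad\text{for all }g\in\cD.
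\end{equation}

First take $\Phi=1$ and $\ell=\omega_0t+x_j$, with $\omega_0$ a large integer. Then $(\omega_0+a_j)^{-2}R_ga_j\in\cN$. Multiplying by $\omega_0^2$ and letting $\omega_0\to\infty$ gives $R_ga_j\in\cN$. Next apply \eqref{step} repeatedly with $\ell=t$. This gives $R_{g_n}\cdots R_{g_1}a_j\in\cN$ for all $n\ge1$, and (i) follows from Lemma~\ref{lem:cum}.

\subsection{The payoffs}

Put $P^i\coloneqq J^i*\Sigma^i_t+\lambda L$ and $Q\coloneqq P^1-P^2$. Let $\zeta\in\rmC^\infty(\R)$ vanish on $(-\infty,1]$ and equal $1$ on $[2,\infty)$. For $\delta>0$ consider
\[
F\coloneqq\zeta(V/\delta)\,\psi(t)\chi(x)\la g,\sigma\ra,
\]
with $\psi,\chi$ as above and $g\in\cD$. Differentiation along characteristics gives
\[
\iint\big(\partial_tF+a\cdot\nabla_xF+R_{P^i}F\big)\,\de\Sigma^i_t\,\de t=0,\qquad i=1,2.
\]
The integrands vanish outside the set where the two measures agree, by (i). Hence $\iint R_QF\,\de\Sigma^1_t\,\de t=0$. Now
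\[
|R_QV|=\big|\big\la|e-a|^2(Q-\la Q,\sigma\ra),\sigma\big\ra\big|\le2\|Q\|_\infty V,
\]
so $R_Q\big(\zeta(V/\delta)\big)$ is bounded uniformly in $\delta$ and tends pointwise to zero as $\delta\to0$. By dominated convergence,
\[
\iint_{\{V>0\}}\psi\chi\,\kappa_\sigma(Q,g)\,\de\Sigma^1_t\,\de t=0 .
\]
Approximating $Q$ locally uniformly by sums of products of functions of $t$, $x$, and $u$, we may replace $g$ by $Q$. Therefore the nonnegative continuous function $V\Var_\sigma(Q)$ has zero integral against $\Sigma^1_t\,\de t$ over $I\times\Omega\times\PP(U)$. By continuity in time, it vanishes on $\supp\Sigma^1_t\cap(\Omega\times\PP(U))$ for every $t\in I$. This is (ii).\qed

\appendix
\section{Instability of the reconstruction}\label{app}

Here $W_1$ denotes the Kantorovich--Rubinstein distance.

\begin{proposition}
Let $d=1$, $U=[1,2]$, $e(x,u)=u$, and $J\in\cG^1$. There is $c>0$ such that, for all large $n$, there are two solutions starting from measures on $\{x=0,\ V\ge c\}$ with
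\[
W_1(\Sigma^1_0,\Sigma^2_0)\ge\frac cn,\qquad\max_{t\in[0,T]}W_1(\rho^1_t,\rho^2_t)\le\ee^{-cn}.
\]
\end{proposition}
\begin{proof}
We use twice the Varshamov--Gilbert bound \cite[Lemma 2.9]{Tsybakov}: for $n\ge8$, the cube $\{0,1\}^n$ contains at least $2^{n/8}$ words with mutual Hamming distances at least $n/8$.

With each such word $b$ associate the mixed strategy $\frac1n\sum_{i=1}^n\delta_{1+(i-1+b_i/2)/n}$. These strategies have variance bounded below, and mutual $W_1$ distances at least $1/(16n)$. Their bounded Lipschitz distances are at least half as large. Form $M\ge2^{n/8-2}$ disjoint pairs of them. A word of length $M$ selects one strategy from each pair, and we take the uniform measure on the selected strategies, placed at $x=0$. A second use of the bound gives at least $2^{M/8}$ initial data, with mutual distances at least $1/(256n)$.

The corresponding densities are $2$-Lipschitz curves in $(\PP([0,2T]),W_1)$. Approximating distribution functions by monotone lattice paths shows that this space has a $\delta$-net with $\exp(O(1/\delta))$ elements. Sampling at $O(1/\delta)$ times, we cover the curves by $\exp(O(1/\delta^2))$ sets of diameter at most $\delta$. If $\delta$ is a large enough multiple of $M^{-1/2}$, two of the densities lie in the same set.
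\end{proof}

\begin{thebibliography}{99}

\bibitem{Aeyels} D.~Aeyels, Generic observability of differentiable systems, \emph{SIAM J. Control Optim.} 19 (1981), 595--603.

\bibitem{AFMS} L.~Ambrosio, M.~Fornasier, M.~Morandotti, G.~Savar\'e, Spatially inhomogeneous evolutionary games, \emph{Comm. Pure Appl. Math.} 74 (2021), 1353--1402. Statements are numbered as in arXiv:1805.04027.

\bibitem{BFS} M.~Bonafini, M.~Fornasier, B.~Schmitzer, Data-driven entropic spatially inhomogeneous evolutionary games, arXiv:2103.05429.

\bibitem{BOMY} J.~Botvinick-Greenhouse, M.~Oprea, R.~Maulik, Y.~Yang, Measure-theoretic time-delay embedding, arXiv:2409.08768.

\bibitem{Chen} X.~Chen, Structure theory for ensemble controllability, observability, and duality, arXiv:1804.10882.

\bibitem{FKRB} J.~T.~Fox, K.~Kim, S.~P.~Ryan, P.~Bajari, The random coefficients logit model is identified, \emph{J. Econometrics} 166 (2012), 204--212.

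\bibitem{FS} P.~Friz, A.~Shekhar, Doob--Meyer for rough paths, \emph{Bull. Inst. Math. Acad. Sin. (N.S.)} 8 (2013), 73--84.

\bibitem{HP} M.~Hairer, N.~S.~Pillai, Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths, \emph{Ann. Probab.} 41 (2013), 2544--2598.

\bibitem{HK} R.~Hermann, A.~J.~Krener, Nonlinear controllability and observability, \emph{IEEE Trans. Automat. Control} 22 (1977), 728--740.

\bibitem{Mandache} N.~Mandache, Exponential instability in an inverse problem for the Schr\"odinger equation, \emph{Inverse Problems} 17 (2001), 1435--1444.

\bibitem{Robinson} J.~C.~Robinson, A topological delay embedding theorem for infinite-dimensional dynamical systems, \emph{Nonlinearity} 18 (2005), 2135--2143.

\bibitem{Sussmann} H.~J.~Sussmann, Single-input observability of continuous-time systems, \emph{Math. Systems Theory} 12 (1979), 371--393.

\bibitem{Takens} F.~Takens, Detecting strange attractors in turbulence, in \emph{Lecture Notes in Math.} 898, Springer, 1981, 366--381.

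\bibitem{Tsybakov} A.~B.~Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.

\bibitem{WJ} Q.~Wang, G.~Jacobs, Inferring hidden dynamics from marginal observations along Liouville characteristics, arXiv:2608.06190.

\bibitem{ZWEA} S.~Zeng, S.~Waldherr, C.~Ebenbauer, F.~Allg\"ower, Ensemble observability of linear systems, arXiv:1507.01841.

\end{thebibliography}
\end{document}
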